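# A short convergence proof for an inertial conjugate gradient projection method for monotone equations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotone equations; Inertial extrapolation; Three-term PRP method; Global convergence

**Abstract.** Yuan, Liang and Li stated that their inertial three-term Polak–Ribière–Polyak (PRP) projection method converges for monotone Lipschitz equations in $R^n$ that have a solution in the constraint set. We give a short, self-contained proof for the same algorithm and all of its admissible parameters, with continuity in place of Lipschitz continuity. One induction shows that the squared distance to any solution, plus a fixed numerical sequence tending to zero, is nonincreasing. No auxiliary convergence lemma is needed. The published proof relies on the summability of the lengths of the inertial steps. We show that this summability can fail, using a plane rotation with inertial bound $0.9$ and stopping tolerance zero.

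## 1. Introduction

We consider the system

$$\Omega(x)=0,\qquad x\in C, \tag{1.1}$$

where $C\subseteq R^n$ is nonempty, closed and convex, and $\Omega:R^n\to R^n$ is continuous. The case of main interest is a monotone mapping, one with $(\Omega(x)-\Omega(y))^T(x-y)\ge0$ for all $x,y$. The choice $C=R^n$ gives the unconstrained problem. Such systems arise, for example, in compressed sensing (Xiao et al., 2011).

Solodov and Svaiter (1999) solved monotone equations by using a line search to find a hyperplane that separates the current point from the solutions, and then projecting onto it. Yuan and Zhang (2015) used this scheme with a three-term PRP direction. Inertial extrapolation goes back to Polyak (1964) and was analysed for monotone operators by Alvarez and Attouch (2001). It was added to derivative-free projection methods by Ibrahim et al. (2021), Jian et al. (2022) and Ma et al. (2023), among others.

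Yuan et al. (2024) combined these ingredients in the ITTPRP algorithm. Their Theorem 3.1 says that, if $\Omega$ is monotone and Lipschitz continuous and a solution exists, then the three sequences of the algorithm converge to one solution. Write $\tau_m$ for the inertial parameter and $\Delta x_m=x_m-x_{m-1}$. The algorithm guarantees $\sum\tau_m\|\Delta x_m\|^2<\infty$, but their Lemma 3.3 and Remark 3.1 use the stronger property

$$\sum_m\tau_m\|\Delta x_m\|<\infty. \tag{1.2}$$

We show that (1.2) can fail. The shortest valid route that we know from the literature is the one in Alves et al. (2020, Theorem 2.2). It combines the Alvarez–Attouch lemma on second-order difference inequalities with the lemma of Opial (1967). For ITTPRP it must be supplemented by the projection onto $C$ and an analysis of the line search.

We prove the full theorem without either lemma. The algorithm starts with $x_{-1}=x_0$. As a result, extrapolation at step $m$ increases the squared distance to any solution by at most a number $e_m$ that depends only on $m$ and the inertial bound $\tau<1$. These numbers are summable, and the whole theorem then follows from one nonincreasing quantity. The geometric recursion behind $e_m$ is due to Alvarez and Attouch, and the projection estimate is due to Solodov and Svaiter.

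Section 2 recalls the algorithm, and Section 3 proves convergence. Section 4, which the proof does not use, gives the counterexample to (1.2) and a comparison with earlier arguments. Section 5 concludes.

## 2. The algorithm

Let $\|\cdot\|$ be the Euclidean norm, and let $P_K$ be the projection onto a nonempty closed convex set $K$. For $x\in R^n$ and $z\in K$ we have $(x-P_K(x))^T(z-P_K(x))\le0$, and hence

$$\|P_K(x)-z\|^2\le\|x-z\|^2-\|x-P_K(x)\|^2. \tag{2.1}$$

**Algorithm 1** (ITTPRP; Yuan et al., 2024).

**Step 0.** Choose $x_0=x_{-1}\in R^n$, $\mu,s,\sigma>0$, $\rho\in(0,1)$, $\tau\in[0,1)$ and $\varepsilon\ge0$. Set $m=0$.

**Step 1.** Stop if $\|\Omega(x_m)\|\le\varepsilon$. Otherwise set $v_m=x_m+\tau_m\Delta x_m$, where

$$\tau_m=\begin{cases}\min\left\{\tau,\dfrac1{m^2\|\Delta x_m\|^2}\right\},&\Delta x_m\ne0,\\ \tau,&\Delta x_m=0.\end{cases} \tag{2.2}$$

**Step 2.** Stop if $\|\Omega(v_m)\|\le\varepsilon$. Otherwise set $d_m=-\Omega(v_m)+w_m$, where $w_0=0$ and, for $m\ge1$,

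$$w_m=\frac{(\Omega(v_m)^Ty_m)\,d_{m-1}-(\Omega(v_m)^Td_{m-1})\,y_m}{\max\{\mu\|d_{m-1}\|\|y_m\|,\ \|\Omega(v_{m-1})\|^2\}},\qquad y_m=\Omega(v_m)-\Omega(v_{m-1}).$$

**Step 3.** Set $t_m=v_m+\alpha_md_m$, where $\alpha_m$ is the largest $\alpha\in\{s,s\rho,s\rho^2,\dots\}$ with

$$-\Omega(v_m+\alpha d_m)^Td_m\ge\sigma\alpha\|\Omega(v_m+\alpha d_m)\|\|d_m\|^2. \tag{2.3}$$

**Step 4.** Stop if $\|\Omega(t_m)\|\le\varepsilon$. Otherwise set

$$x_{m+1}=P_C[v_m-\lambda_m\Omega(t_m)],\qquad \lambda_m=\frac{\Omega(t_m)^T(v_m-t_m)}{\|\Omega(t_m)\|^2}.$$

**Step 5.** Increase $m$ by one and return to Step 1.

**Remark 2.1.** The original prints $k^2$ in (2.2), and its Remark 2.1 shows that $m^2$ is meant. We also allow $\varepsilon=0$, since the convergence theorem concerns infinite runs.

**Lemma 2.1.** *Let $\kappa=1+2/\mu$. Every direction computed in Step 2 satisfies*

$$\Omega(v_m)^Td_m=-\|\Omega(v_m)\|^2,\qquad \|\Omega(v_m)\|\le\|d_m\|\le\kappa\|\Omega(v_m)\|. \tag{2.4}$$

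**Proof.** For $m\ge1$, the numerator of $w_m$ is orthogonal to $\Omega(v_m)$ and has norm at most $2\|\Omega(v_m)\|\|d_{m-1}\|\|y_m\|$. The denominator is positive and at least $\mu\|d_{m-1}\|\|y_m\|$. So $w_m\perp\Omega(v_m)$ and $\|w_m\|\le(2/\mu)\|\Omega(v_m)\|$ for all $m\ge0$, which gives (2.4). ∎

## 3. Global convergence

**Hypothesis A.**

(i) The set $S=\{z\in C:\Omega(z)=0\}$ is nonempty.

(ii) $\Omega$ is continuous, and $\Omega(y)^T(y-z)\ge0$ for all $y\in R^n$ and $z\in S$.

Every continuous monotone mapping satisfies (ii), so this covers the setting of Yuan et al. (2024). They use the condition $z\in C$ implicitly when they apply (2.1). A zero in $C$ is also necessary for the theorem, because $x_m\in C$ for $m\ge1$.

The first lemma bounds the residual in terms of the step $t_m-v_m$. Define

$$R(v,u)=\kappa\big(\|\Omega(u)-\Omega(v)\|+\sigma\|\Omega(u)\|\|u-v\|\big).$$

This function is continuous and vanishes when $u=v$.

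**Lemma 3.1.** *Under Hypothesis A, each line search ends after finitely many trials, and*

$$\|\Omega(v_m)\|\le\max\left\{\frac{\|t_m-v_m\|}{s},\ R\Big(v_m,\ v_m+\frac{t_m-v_m}{\rho}\Big)\right\}. \tag{3.1}$$

**Proof.** Suppose that $\alpha>0$ violates (2.3), and put $u=v_m+\alpha d_m$. By (2.4),

$$\|\Omega(v_m)\|^2=(\Omega(u)-\Omega(v_m))^Td_m-\Omega(u)^Td_m\le R(v_m,u)\,\|\Omega(v_m)\|.$$

Thus $0<\|\Omega(v_m)\|\le R(v_m,u)$. This is impossible for small $\alpha$, so the search ends. If $\alpha_m<s$, apply the same bound to the rejected value $\alpha=\alpha_m/\rho$. If $\alpha_m=s$, then $\|\Omega(v_m)\|\le\|d_m\|=\|t_m-v_m\|/s$. ∎

The second lemma controls both the projection and the extrapolation. Define

$$e_0=0,\qquad e_m=\tau e_{m-1}+\frac2{m^2}\quad(m\ge1).$$

Summing the recursion gives $(1-\tau)\sum_{m=1}^Ne_m\le\sum_{m=1}^N2/m^2<4$, so $\sum e_m<\infty$.

**Lemma 3.2.** *Suppose that Hypothesis A holds and Algorithm 1 does not stop. For all $z\in S$ and $m\ge0$,*

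$$\|x_{m+1}-z\|^2+\sigma^2\|t_m-v_m\|^4\ \le\ \|v_m-z\|^2\ \le\ \|x_m-z\|^2+e_m. \tag{3.2}$$

**Proof.** By Hypothesis A(ii), the half-space $H=\{y:\Omega(t_m)^T(y-t_m)\le0\}$ contains $z$. By (2.3), the point $v_m$ lies outside $H$, at distance

$$\frac{\Omega(t_m)^T(v_m-t_m)}{\|\Omega(t_m)\|}\ge\sigma\|t_m-v_m\|^2.$$

Step 4 therefore reads $x_{m+1}=P_C(P_H(v_m))$. Applying (2.1) to $C$ and to $H$ gives the left inequality.

We prove the right inequality by induction. It holds for $m=0$ because $v_0=x_0$. For $m\ge1$, (3.2) at index $m-1$ gives $\|x_m-z\|^2-\|x_{m-1}-z\|^2\le e_{m-1}$. Expanding the squares gives

$$\|v_m-z\|^2-\|x_m-z\|^2=\tau_m\big(\|x_m-z\|^2-\|x_{m-1}-z\|^2\big)+\tau_m(1+\tau_m)\|\Delta x_m\|^2. \tag{3.3}$$

By (2.2), the right side is at most $\tau e_{m-1}+2/m^2=e_m$. ∎

**Theorem 3.1.** *Suppose that Hypothesis A holds. If Algorithm 1 does not stop, then $\{x_m\}$, $\{v_m\}$ and $\{t_m\}$ converge to the same point of $S$. In particular, the algorithm stops after finitely many iterations whenever $\varepsilon>0$.*

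**Proof.** For $z\in S$, put $E_m(z)=\|x_m-z\|^2+\sum_{k\ge m}e_k$. By (3.2),

$$0\le E_{m+1}(z)\le E_m(z)-\sigma^2\|t_m-v_m\|^4. \tag{3.4}$$

Hence $\{x_m\}$ is bounded and $t_m-v_m\to0$. Also, $\|v_m-x_m\|^2=\tau_m^2\|\Delta x_m\|^2\le1/m^2$ for $m\ge1$.

Choose a subsequence along which $x_m$ tends to a point $p$, necessarily in $C$. Along it, $v_m\to p$ and the right side of (3.1) tends to zero. Thus $\Omega(p)=0$, so $p\in S$.

We may now take $z=p$ in (3.4). The sequence $E_m(p)$ is nonincreasing and tends to zero along the subsequence, so it tends to zero. Therefore $x_m\to p$, and then $v_m\to p$ and $t_m\to p$.

Finally, an infinite run has $\Omega(x_m)\to0$, which Step 1 rules out when $\varepsilon>0$. ∎

## 4. An example and discussions

### 4.1. The inertial steps need not be summable

The following example shows that Theorem 3.1 cannot be proved for all admissible parameters by way of (1.2). The plane rotation is a standard test of the stability of inertial methods; see Attouch and Peypouquet (2019).

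**Proposition 4.1.** *Let $C=R^2$ and $\Omega(a,b)=(-b,a)$, a monotone Lipschitz mapping with $S=\{0\}$. Take $x_0\ne0$, $\tau=0.9$, $\mu=2$, $s=10^{-3}$, $\varepsilon=0$, and any admissible $\sigma,\rho$. Then Algorithm 1 does not stop, and $\sum\tau_m\|\Delta x_m\|=\infty$.*

**Proof.** Identify $R^2$ with the complex plane, so that $\Omega(x)=ix$.

*Part I: the iteration.* The proof of Lemma 2.1 gives $d_m=(\beta_m-i)v_m$ with $\beta_m\in[-1,1]$. Step 4 projects $v_m$ onto the line through $0$ and $t_m$. Therefore

$$x_{m+1}=\frac{v_m}{1+i\gamma_m},\qquad 0<\gamma_m:=\frac{\alpha_m}{1+\alpha_m\beta_m}\le\frac{s}{0.999}. \tag{4.1}$$

The ratios $\delta_m=\Delta x_m/x_m$ satisfy $\delta_0=0$, $v_m=(1+\tau_m\delta_m)x_m$ and

$$\delta_{m+1}=1-\frac{1+i\gamma_m}{1+\tau_m\delta_m}=\frac{\tau_m\delta_m-i\gamma_m}{1+\tau_m\delta_m}. \tag{4.2}$$

We claim that $x_m\ne0$, $\operatorname{Im}\delta_m\le0$ and $|\delta_m|\le0.02$ for all $m$. If this holds at $m$, then $v_m$, $t_m$ and $x_{m+1}$ are nonzero. The first expression in (4.2) gives $\operatorname{Im}\delta_{m+1}\le0$. The second gives $|\delta_{m+1}|\le(0.018+0.0011)/0.982<0.02$. This proves the claim, and the run is infinite.

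By Theorem 3.1, $v_m\to0$. For $\alpha=s$, the left side of (2.3) is $|v_m|^2$ and the right side is $O(|v_m|^3)$. So $\alpha_m=s$ and $\gamma_m\ge s/1.001$ for all large $m$. The last numerator in (4.2) has modulus at least $\gamma_m$, and $|1+\tau_m\delta_m|\le1.018$. Hence, for large $m$,

$$|\Delta x_m|\ge\frac{s}{1.02}|x_m|,\qquad \gamma_m|x_{m+1}|\le1.02\,s|x_m|. \tag{4.3}$$

*Part II: a lower bound.* Put $Q_m=|x_m|^2-\tau|x_{m-1}|^2$. Since $|x_{m-1}|\le1.02|x_m|$, we have

$$0.06|x_m|^2\le Q_m\le|x_m|^2.$$

Let $m$ be large. If $\tau_m=\tau$, then (3.3) with $z=0$, together with (4.1) and (4.3), gives

$$Q_{m+1}-Q_m=1.71|\Delta x_m|^2-\gamma_m^2|x_{m+1}|^2\ge0.$$

If $\tau_m<\tau$, then $|\Delta x_m|>1/m$. In that case $|x_m|\ge50/m$ and $|x_{m+1}|\ge49/m$, so $Q_{m+1}\ge1/m^2$.

In both cases $Q_{m+1}\ge\min\{Q_m,1/m^2\}$. By induction, $Q_m\ge c/m^2$ for some $c>0$ and all large $m$. Hence $\sum|x_m|=\infty$.

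On the other hand, (4.1) gives $|x_{m+1}|\le q(|x_m|+\tau_m|\Delta x_m|)$ for large $m$, with a constant $q<1$. If (1.2) held, summing this inequality would give $\sum|x_m|<\infty$. So (1.2) fails. ∎

We make no claim that (1.2) fails for small inertial bounds, such as the value $\tau=0.1$ in the experiments of Yuan et al. (2024).

### 4.2. Comparison with earlier arguments

The closest valid argument that we know is that of Alves et al. (2020, Lemma 2.1 and Theorem 2.2). It treats an abstract inertial projection scheme in Hilbert space and leaves open whether cluster points are solutions. It merges the projection estimate and identity (3.3) into a second-order difference inequality for $\|x_m-z\|^2$.

The Alvarez–Attouch lemma is then invoked; see Alves and Geremia (2024, Lemma A.1) for a statement. Its proof passes to the positive parts of the increments, shows that they are summable, and deduces that the distances converge. A further summation controls the projection steps, and Opial's lemma gives convergence of the iterates.

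Lemma 3.2 uses the same identity and the same geometric recursion, but applies them directly to $\|v_m-z\|^2-\|x_m-z\|^2$. The bound $e_m$ is independent of the mapping, the iterates and the solution, and the decrease due to the projection stays in the same inequality. Table 1 lists what this saves.

**Table 1.** Ingredients of the three arguments.

| Task | Yuan et al. (2024) | Route of Alves et al. (2020) | Section 3 |
|---|---|---|---|
| Control of inertia | (1.2) and a cited sequence lemma | Alvarez–Attouch lemma | One induction |
| $t_m-v_m\to0$ | A second distance estimate, using boundedness and (1.2) | Summability part of that lemma | Read from (3.4) |
| Finite line search, and a cluster point in $S$ | Two contradiction arguments and a convergent subsequence of directions | To be supplied separately | Lemma 3.1 |
| Convergence of the whole sequence | Limits of distances, obtained from (1.2) | Limits of distances and Opial's lemma | (3.4) again |

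The remaining devices are standard. Adding the tail of a summable error is usual for quasi-Fejér sequences (Combettes, 2001). Taking a cluster point as the reference solution is the usual last step of a Fejér argument, as in Solodov and Svaiter (1999).

Lemma 3.1 is the familiar computation behind lower bounds on the step size (for example, Hamiss et al., 2026, Lemma 7), stopped before a Lipschitz constant is introduced. In that form it eliminates the direction, so no limit of directions is needed. Weakening Lipschitz continuity or monotonicity is not itself new for this family of methods; see Jian et al. (2022) and Hamiss et al. (2026).

## 5. Conclusions

For a continuous monotone mapping on $R^n$ with a zero in $C$, every infinite run of ITTPRP converges to a solution, for every inertial bound $\tau\in[0,1)$. The proof consists of the residual bound (3.1), the two inequalities in (3.2), and one convergent subsequence. Its only outside tools are the projection inequality (2.1) and the Bolzano–Weierstrass theorem. The theorem of Yuan et al. (2024) therefore holds, although the summability property used in its original proof can fail.
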